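# A SQUARE LAW FOR THE RETURN OF IMITATION LEARNING UNDER PRESCRIBED SAFETY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian Generative Adversarial Imitation Learning (LGAIL) seeks the policy closest to an expert among those that meet a prescribed cost limit. When the expert violates that limit, it is unclear how much return this policy keeps, or how much any imitator can keep. In this paper, we answer both questions. Let $w\in(0,1)$ be the normalized expert return that some safe policy can reproduce on the expert's own state-action pairs. We determine the worst-case return of the LGAIL optimum exactly and find that it is exponentially small, of order $w2^{-1/w}$. The best guarantee available without knowing the reward is exactly $w^2$, and rewarding the agent with the discriminator's odds attains it. We then determine how large a single expert dataset must be to secure a constant fraction of $w^2$ for a class of $M$ rewards. A safety constraint fixed in advance takes $\Theta(\log M/w)$ trajectories, whereas serving all safety constraints simultaneously takes $\Theta(\log M/w^2)$. Neither bound depends on the number of states or actions.

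## 1 INTRODUCTION

Imitation learning (IL) replaces a hand-designed reward with expert demonstrations. Demonstrations are expensive, so they often outlive the safety rules under which they were recorded. Anonymous (n.d.) therefore proposed learning from one expert dataset under newly prescribed safety constraints. Their algorithm, LGAIL, adds a cost constraint to Generative Adversarial Imitation Learning (GAIL) (Ho & Ermon, 2016), and their analysis concerns convergence to the optimum of the resulting objective.

However, convergence does not tell us what that optimum earns. Without a constraint, the optimum matches the expert and inherits its return. With a binding constraint, some demonstrated behavior must be abandoned, and the objective decides which part without seeing the reward. The usual IL bounds subtract a distribution mismatch from the expert's return. They become vacuous once the unavoidable mismatch exceeds that return, even if the constraint leaves all rewarded behavior available.

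In this paper, we ask: *if a safe policy could still collect an amount $w$ of the demonstrated return, how much can an imitator guarantee, and from how many demonstrations?* To our knowledge, this question has not been studied. Our contributions are the following:

- We compute the exact guarantee of the LGAIL optimum, which is $(\sqrt e+o(1))\,w2^{-1/w}$. An exponential loss already occurs with three states, an optimal expert, and a cost limit above half of the expert's cost.
- We show that the best possible guarantee is $w^2$, which we call the *square law*. A one-pass algorithm approaches it with $O(\log M/w)$ trajectories, and this number is optimal.
- We show that one dataset serves all constraints simultaneously at size $\Theta(\log M/w^2)$. Unrestricted reuse of a dataset thus costs a factor of order $1/w$.

## 2 RELATED WORK

**Safe Imitation Learning (Safe IL).** LGAIL and the methods of Shao et al. (2024) combine adversarial imitation with a cost constraint. More recently, Seo et al. (2026) project the distribution of a high-performing expert onto an estimated safe support and prove a safety guarantee for the ideal solution. We study the return that survives a projection onto safe policies.

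**IL with Reward Classes & Misspecified IL.** Syed & Schapire (2007) use multiplicative weights to compete with an expert from a number of demonstrations logarithmic in the number of reward features. Joshi et al. (2025) give a one-pass version with fast rates for optimal demonstrators, and Algorithm 1 follows their pattern of reweighting rewards after each demonstration. When the expert cannot be matched, Xu et al. (2020) bound the lost return by a divergence, and Espinosa-Dice et al. (2025) bound it by a multiple of the smallest achievable $\ell_1$ mismatch plus a statistical error. Our guarantee has no mismatch term.

**Divergences & Proportional Fairness.** The mode-seeking and mode-covering tendencies of divergences are well known (Ke et al., 2019; Ghasemipour et al., 2019; Li & Farnia, 2023), and the forward Kullback–Leibler (KL) divergence has been used in adversarial IL. Zhong et al. (2019) obtain pointwise coverage when every reweighting of the data can be fitted moderately well, which a safety constraint may prevent. The optimality condition behind Theorem 2(i) is the classical one for log-optimal portfolios and proportional fairness (Bell & Cover, 1988; Kelly et al., 1998). That part is an occupancy analogue of the average fair share property of Aziz et al. (2019). Our main technical results are the exact guarantee for LGAIL and the two sample complexities.

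## 3 PRELIMINARIES

**Constrained Markov Decision Process (CMDP).** Let $\mathcal X$ be the finite set of available state-action pairs and $\gamma\in(0,1)$ the discount factor. A policy $\pi$ has occupancy $\nu_\pi(x)=(1-\gamma)\sum_t\gamma^tP((s_t,a_t)=x)$. Occupancies form a convex polytope, and each is realized by a stationary policy (Altman, 1999), so we identify policies with occupancies. Rewards $r$ and costs $c$ map $\mathcal X$ to $[0,1]$. The normalized return of $\nu$ is $\langle r,\nu\rangle$. A *constraint* $(c,d)$ defines the safe set
$$\mathcal K=\{\nu:\langle c,\nu\rangle\le d\},$$
which we always assume nonempty. The expert's occupancy $\nu_E$ need not lie in $\mathcal K$. Logarithms are natural.

**LGAIL.** LGAIL solves a constrained minimax problem and is implemented with a logistic discriminator (Anonymous, Eqs. (3) and (16)). With unlimited data and an unrestricted discriminator, the best response to $\nu$ is $D=\nu_E/(\nu_E+\nu)$, and the problem becomes
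$$\min_{\nu\in\mathcal K}J(\nu):=\sum_xj(\nu(x),\nu_E(x)),\qquad j(u,v)=u\log\frac u{u+v}+v\log\frac v{u+v}.\tag{1}$$
Here $j$ is extended continuously by $j(u,0)=j(0,v)=0$. Up to constants, $J$ is the Jensen–Shannon divergence. We call any minimizer an *LGAIL optimum*.

## 4 RETURN GUARANTEES UNDER PRESCRIBED SAFETY

We define the benchmark in Subsection 4.1, give our methods in Subsection 4.2, and state their guarantees in Subsection 4.3.

### 4.1 PROBLEM FORMULATION

**Motivations.** The expert's return is not a usable benchmark, because it may be unsafe to attain. The best safe return is not usable either. If the expert takes a forbidden action and only one of $n$ undemonstrated safe actions is equally good, no imitator can guarantee more than $1/n$ of it. We therefore count the return that is both demonstrated and safely attainable.

**Definition 1.** *The reproducible return of a reward $r$ is*
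$$W(r)=\max_{\mu\in\mathcal K}\sum_xr(x)\min\{\mu(x),\nu_E(x)\}.$$

For a safe expert, $W(r)$ is the expert's return. If the expert has cost $d_E>d$ and a zero-cost policy exists, mixing the two shows $W(r)\ge(d/d_E)\langle r,\nu_E\rangle$. However, $W(r)$ can equal the expert's return even when $d=0$. Note that the maximizing $\mu$ may depend on $r$, whereas the imitator's policy may not.

The finite-sample results use two assumptions.

**Assumption 1.** *The learner has $N$ independent expert trajectories and a class $\mathcal R$ of $M$ candidate rewards.*

**Assumption 2.** *The learner knows the dynamics and the constraint, so only expert data are counted.*

Our methods read one pair from each trajectory at an independent geometric time, which yields i.i.d. samples $x_1,\dots,x_N\sim\nu_E$. We write $\hat{\mathbf E}$ for their empirical mean. Our lower bounds allow the learner to read entire trajectories.

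**The task of interest:** Find one safe policy whose return is as large as possible, as a function of $W(r)$, for every candidate reward $r$.

### 4.2 IMITATION WITH DISCRIMINATOR ODDS

The negative gradient of $J$ is GAIL's reward $-\log(1-D)=\log(1+\nu_E/\nu)$. It grows only logarithmically as a demonstrated behavior disappears, so a cost penalty easily outweighs it. We use the odds $D/(1-D)=\nu_E/\nu$ instead. They are the gradient of the forward KL objective
$$\max_{\nu\in\mathcal K}\sum_{x\in\mathcal X_0}\nu_E(x)\log\nu(x),\tag{2}$$
where $\mathcal X_0$ contains the pairs visited both by the expert and by some safe policy.

A small dataset does not determine the odds. Algorithm 1 therefore builds its discriminator $g_t$ from the reward class. It discounts any demonstration whose score is far above the best average score $\sigma_t$ that a safe policy can reach.

---

**Algorithm 1** One-pass safe imitation.

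**Initialize:** a finite set of levels $\Omega\subset(0,1]$, a step size $\epsilon\in(0,1]$, $\kappa_w=\epsilon/(2w)$, and $u_0(r,w)=1$ for $(r,w)\in\mathcal R\times\Omega$.

**for** $t=1,\dots,N$ **do**

1. Choose $\nu_t\in\arg\min_{\nu\in\mathcal K}\sum_{r,w}u_{t-1}(r,w)\exp(-\kappa_w\langle r,\nu\rangle)$. ▷ policy step
2. Set $v_t(r,w)=u_{t-1}(r,w)\exp(-\kappa_w\langle r,\nu_t\rangle)$.
3. Set $g_t=\sum_{r,w}\kappa_wv_t(r,w)\,r$ and $\sigma_t=\langle g_t,\nu_t\rangle$.
4. Set $\phi_{t,w}(x)=\min\{1,\sigma_t/(2wg_t(x))\}$, with value $1$ if $g_t(x)=0$.
5. Set $u_t(r,w)=v_t(r,w)\,(1+\epsilon\,\phi_{t,w}(x_t)\,r(x_t))$. ▷ discriminator step

**end for**

**Output:** $\bar\nu=\frac1N\sum_t\nu_t$.

---

The analysis of Algorithm 1 needs the constraint to be independent of the data. To serve all constraints at once, we use a batch method. For $\alpha\in\mathbb R_+^{\mathcal R}$, put $g_\alpha=\sum_r\alpha_rr$, and take a saddle point of
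$$\min_{\nu\in\mathcal K}\max_{\alpha\ge0}\ \hat{\mathbf E}\log(1+g_\alpha)-\tau\langle g_\alpha,\nu\rangle-\beta\|\alpha\|_1.\tag{3}$$
Both methods always return a safe policy.

### 4.3 THEORETICAL ANALYSES

We first treat unlimited data and then finite datasets. Appendix A contains all proofs.

**Theorem 1.** *(Return of LGAIL) For $w\in(0,1)$, let $q(w)$ be the unique solution $q\in(0,w)$ of*
$$(w-q)\log\Big(1+\frac wq\Big)=(1-q)\log\Big(1+\frac{1-w}{1-q}\Big).\tag{4}$$
*Every LGAIL optimum $\nu$ satisfies $\langle r,\nu\rangle\ge q(w)$ whenever $W(r)\ge w$, and equality holds in some CMDP. As $w\to0$,*
$$q(w)=(\sqrt e+o(1))\,w\,2^{-1/w}.$$

**Theorem 2.** *(Square law)*

*(i) Every solution $\nu$ of Eq. (2) satisfies $\langle r,\nu\rangle\ge W(r)^2$ for every reward $r$.*

*(ii) For every rational $w\in(0,1]$, there are a CMDP, an expert, and finitely many rewards, each with $W(r)=w$, on which every safe policy has average return at most $w^2$. The expert is optimal for each of these rewards.*

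*(iii) Let $f:[0,\infty)\to\mathbb R$ be convex and differentiable on $(0,\infty)$. Suppose that in every instance some minimizer of $\sum_x\nu f(\nu_E/\nu)$ over $\mathcal K$ satisfies the conclusion of (i). Then, on $z>1$, $f(z)$ is a multiple of $z\log z$ plus an affine function.*

Thus the square law forces the forward KL form wherever the imitator visits a pair less often than the expert does.

**Theorem 3.** *(One constraint) Fix a constraint and let $B=M|\Omega|$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $r\in\mathcal R$ and $w\in\Omega$,*
$$\langle r,\bar\nu\rangle\ge\frac{2wW(r)-w^2}{1+\epsilon}-\frac{2w\log(B^2/\delta)}{\epsilon N}.\tag{5}$$
*In particular, fix $w\in(0,1]$ and suppose $N\ge2\log(B^2/\delta)/(\epsilon^2w)$. Every $r\in\mathcal R$ with $W(r)\ge w$ then receives at least $(1-2\epsilon)w^2$ if $\Omega=\{w\}$. It receives at least $(1-2\epsilon)W(r)^2$ if $\Omega=\{w(1+\epsilon)^k:k\ge0\}\cap(0,1]$.*

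**Theorem 4.** *(All constraints) Let $w,\epsilon\in(0,1]$, $\tau=\epsilon/w$, $\beta=\epsilon^2w$, and*
$$N\ge\frac{2\log(2M)}{\epsilon^5w^2}+\frac{\log(1/\delta)}{\epsilon^3w}.$$
*With probability at least $1-\delta$, the following holds for all constraints simultaneously. Every saddle point of Eq. (3) has $\langle r,\nu\rangle\ge(1-4\epsilon)w^2$ for all $r\in\mathcal R$ with $W(r)\ge w$.*

The extra factor $1/w$ in Theorem 4 is unavoidable.

**Definition 2.** *Fix $\rho\in(0,1)$. A learner succeeds on a constraint if its output is safe and earns at least $\rho w^2$ for every $r\in\mathcal R$ with $W(r)\ge w$. Let $N_{\rm each}(w,M)$ be the least $N$ for which some learner succeeds with probability at least $3/4$ on each fixed constraint, for all dynamics, experts, and classes of at most $M$ rewards. Define $N_{\rm all}(w,M)$ in the same way, requiring success on all constraints simultaneously.*

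**Theorem 5.** *(Size of a single dataset) For every $\rho\in(0,1)$ there is $w_0>0$ such that, for $\gamma\ge1/2$, $w\le w_0$ and $M\ge w^{-11}$,*
$$N_{\rm each}(w,M)=\Theta\Big(\frac{\log M}{w}\Big),\qquad N_{\rm all}(w,M)=\Theta\Big(\frac{\log M}{w^2}\Big).$$
*The constants depend only on $\rho$. Both lower bounds hold for deterministic experts and indicator costs.*

We sketch the second lower bound. A layout of forbidden actions leaves many competing behaviors available on the unsampled states, each serving a different reward. One of them is the expert's, and the others are decoys. Below order $\log M/w^2$ trajectories, a typical dataset admits a layout on which the learner cannot tell them apart.

**Remark 1.** *(Reuse) The offending layout depends on both the data and the expert. Any $C$ constraints fixed in advance need only $O(\log(MC)/w)$ trajectories, by Theorem 3 and a union bound. Additive moment matching has no such gap, since the $M$ expert means that it estimates do not involve the constraint.*

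## 5 AN ILLUSTRATIVE EXAMPLE

We show that the exponential loss in Theorem 1 needs neither a poor expert nor a drastic change in the cost limit. The example is analytic.

### 5.1 SETUPS

Fix $w\in(0,1/2]$. Let $p\in(0,w)$ solve $(w-p)\log(1+w/p)=(1-w)\log2$, and put $b=(w-p)/(1-w)$.

There are three states: *button*, *corridor* and *hazard*. The robot can press or wait at the button, and it can move or wait in the corridor. The hazard has one action. The robot starts at the button with probability $w$ and otherwise in the corridor.

After every step, the next state is the button with probability $w$. It is the hazard with probability $\xi\le1/2$ after pressing, $b\xi$ after moving, and zero otherwise. The remaining probability goes to the corridor.

Pressing earns reward $1$, the hazard has cost $1$, and all other rewards and costs are zero. The expert always presses and always moves, so it is optimal. The cost limit is $d=\gamma\xi w$.

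### 5.2 RESULTS

**Proposition 1.** *The expert's cost is less than $2d$, and both its return and $W(r)$ equal $w$. For small enough $\xi>0$, every LGAIL optimum earns less than $w/(2^{1/w-1}-1)$.*

The LGAIL optimum spends nearly its whole budget moving like the expert and almost never presses the button. Table 1 evaluates the bounds.

Table 1: Normalized returns in the three-state example.

| Expert and best safe policy | LGAIL optimum | Odds objective, Eq. (2) |
|---|---|---|
| $0.2$ | $<1.4\times10^{-2}$ | $\ge4\times10^{-2}$ |
| $0.1$ | $<2.0\times10^{-4}$ | $\ge1\times10^{-2}$ |
| $0.05$ | $<9.6\times10^{-8}$ | $\ge2.5\times10^{-3}$ |

## 6 CONCLUSION

When a safe policy can reproduce return $w$ from an expert's behavior, the best guarantee for an imitator is $w^2$, while the LGAIL optimum guarantees only order $w2^{-1/w}$. A constant fraction of $w^2$ takes $\Theta(\log M/w)$ trajectories for one constraint and $\Theta(\log M/w^2)$ for all constraints. These are worst-case results for known dynamics and exactly solved convex subproblems, and they do not predict typical benchmark performance. We have not optimized the dependence on $\epsilon$ or the range of $M$ in Theorem 5.

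## REFERENCES

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Anonymous. Prescribed safety performance imitation learning from a single expert dataset. Manuscript, n.d.

H. Aziz, A. Bogomolnaia, and H. Moulin. Fair mixing: the case of dichotomous preferences. In *EC*, 2019.

R. Bell and T. M. Cover. Game-theoretic optimal portfolios. *Management Science*, 1988.

N. Espinosa-Dice, S. Choudhury, W. Sun, and G. Swamy. Efficient imitation under misspecification. *arXiv:2503.13162*, 2025.

S. K. S. Ghasemipour, R. Zemel, and S. Gu. A divergence minimization perspective on imitation learning methods. *arXiv:1911.02256*, 2019.

J. Ho and S. Ermon. Generative adversarial imitation learning. In *NeurIPS*, 2016.

N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. *arXiv:2510.15464*, 2025.

L. Ke, S. Choudhury, M. Barnes, W. Sun, G. Lee, and S. Srinivasa. Imitation learning as $f$-divergence minimization. *arXiv:1905.12888*, 2019.

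F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 1998.

C. T. Li and F. Farnia. Mode-seeking divergences: theory and applications to GANs. In *AISTATS*, 2023.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

S. Seo, S. K. Shyn, M. Seo, Y. Lee, J. Lee, H. Yang, and K.-E. Kim. DexDICE: reconciling safety and performance via dual-expert offline imitation learning. *arXiv:2611.09433*, 2026.

Q. Shao, P. Varakantham, and S.-F. Cheng. Imitating cost-constrained behaviors in reinforcement learning. In *ICAPS*, 2024.

U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. In *NeurIPS*, 2007.

T. Xu, Z. Li, and Y. Yu. Error bounds of imitating policies and environments. *arXiv:2010.11876*, 2020.

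P. Zhong, Y. Mo, C. Xiao, P. Chen, and C. Zheng. Rethinking generative mode coverage: a pointwise guaranteed approach. In *NeurIPS*, 2019.

## A PROOFS OF THEOREMS

### A.1 BASIC CONCEPTS

Write $\sigma(g)=\max_{\nu\in\mathcal K}\langle g,\nu\rangle$. If $W(r)\ge w$, scaling the summands in Definition 1 gives $\mu\in\mathcal K$ and a vector $m$ with
$$0\le m\le r\min\{\mu,\nu_E\},\qquad\sum_xm(x)=w.$$
We call $m$ a *witness of mass $w$*. For all nonnegative $f$ and $g$, it satisfies
$$\langle rf,\nu_E\rangle\ge\langle f,m\rangle,\qquad\langle g,m\rangle\le\sigma(g).\tag{6}$$

### A.2 PROOF OF THEOREM 1

**The root.** Let $F(q)$ be the left side of Eq. (4) minus the right side. On $z\ge0$, the function $(z-1)\log(1+z)$ is convex and $\log(1+z)$ is concave. The two sides are perspectives of these functions, so $F$ is convex on $(0,w]$. Also $F(0^+)=+\infty$ and $F(w)=-(1-w)\log2<0$. Hence $F$ has exactly one root $q(w)$, and $F(q)\le0$ implies $q\ge q(w)$.

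**The guarantee.** Let $\nu$ minimize $J$, and let $m,\mu$ be as in Appendix A.1. For $v>0$ we have $\partial_uj(u,v)=-\log(1+v/u)$. If $\nu(x)=0$ while $\mu(x)\nu_E(x)>0$, the derivative of $J$ toward $\mu$ would be $-\infty$, contradicting optimality. So $m$ is supported on $\{\nu>0\}$.

All sums below run over this set. With $z=\nu_E/\nu$, first-order optimality gives
$$\sum m\log(1+z)\le\sum\mu\log(1+z)\le\sum\nu\log(1+z).$$
Put $\ell=m\nu/\nu_E$ where $m>0$, and $\ell=0$ elsewhere. Then $m=\ell z$ and $\ell\le r\nu$, so $q:=\sum\ell$ satisfies $0<q\le\langle r,\nu\rangle$. If $q\ge w$, we are done. Otherwise, subtracting $\sum\ell\log(1+z)$ gives
$$\sum\ell\,(z-1)\log(1+z)\le\sum(\nu-\ell)\log(1+z).$$
We have $\sum\ell z=w$ and $\sum(\nu-\ell)z\le1-w$. Jensen's inequality on each side yields $F(q)\le0$. Hence $\langle r,\nu\rangle\ge q\ge q(w)$.

**Equality.** Let $q=q(w)$, $h_1=\log(1+w/q)$ and $h_2=\log(1+\frac{1-w}{1-q})<h_1$. Take one state and three actions, with
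$$\nu_E=(w,1-w,0),\quad r=(1,0,0),\quad c=(1,h_2/h_1,0),\quad d=w.$$
The policy $(w,0,1-w)$ is safe, so $W(r)=w$. By Eq. (4), $\nu=(q,1-q,0)$ has cost exactly $d$. Since $\nabla J(\nu)=-h_1c$ and $J$ is convex, $\nu$ is optimal. Its return is $q$.

**Asymptotics.** On $[0,1]$ we have $\log(1+z)\ge z\log2$, so the right side of Eq. (4) is at least $(1-w)\log2$. This gives $q=O(w2^{-1/w})$. Substituting back,
$$\log\Big(1+\frac wq\Big)=\frac{\log(2-w)+O(q)}{w-q}=\frac{\log2}w-\frac12+o(1),$$
which is the stated formula. □

### A.3 PROOF OF THEOREM 2

(i) By convexity, some safe occupancy is positive on all of $\mathcal X_0$, and hence so is the maximizer $\nu$. First-order optimality gives $\sum_{\mathcal X_0}\nu_E\mu/\nu\le\sum_{\mathcal X_0}\nu_E\le1$ for every $\mu\in\mathcal K$. A witness of mass $W(r)$ is supported on $\mathcal X_0$ and satisfies $m\le\sqrt{r\mu\nu_E}$. By Cauchy–Schwarz,
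$$W(r)^2\le\Big(\sum_{\mathcal X_0}r\nu\Big)\Big(\sum_{\mathcal X_0}\frac{\nu_E\mu}{\nu}\Big)\le\langle r,\nu\rangle.$$

(ii) Write $w=k/n$. Take $n$ absorbing states indexed cyclically, a uniform initial state, and actions $a\in\{0,1\}$. Let $c(s,a)=a$ and $d=w$, and let the expert always play $1$. For each of the $n$ arcs $I$ of $k$ consecutive states, put $r_I(s,a)=a\mathbf 1\{s\in I\}$.

The expert is optimal for each $r_I$. Playing $1$ exactly on $I$ is safe, so $W(r_I)=w$. The average of the $r_I$ is $wc$, so every safe policy has average return at most $w^2$.

(iii) Take one state and actions $1,2,3,0$, with $\nu_E=(p_1,p_2,p_3,0)$ and all $p_i>0$. Set $d=\min_ip_i$, $c_i=d/p_i$ and $c_0=0$. The indicator of action $i$ has reproducible return $p_i$, so the square law requires $\nu_i\ge p_i^2$. Safety reads $\sum_{i=1}^3\nu_i/p_i\le1$, which forces $\nu_i=p_i^2$. In particular, all four actions have positive probability.

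Put $h(z)=zf'(z)-f(z)+f(0)$. After eliminating $\nu_0$, the Lagrange condition says that $p_ih(1/p_i)$ is the same for $i=1,2,3$. Any $p\in(0,1)$ lies in such a triple together with any sufficiently small $p'$, so $ph(1/p)$ equals a constant $C$ on $(0,1)$. Hence $((f(z)-f(0))/z)'=C/z$ for $z>1$, and integration proves the claim. □

### A.4 PROOF OF THEOREM 3

**The total weight does not increase.** Since $e^y-1\ge y$, step 2 lowers the total weight by at least
$$\sum_{r,w}v_t(r,w)\,\kappa_w\langle r,\nu_t\rangle=\sigma_t.$$
If $g_t(x_t)=0$, all rewards vanish at $x_t$ and step 5 changes nothing. Otherwise $\epsilon\phi_{t,w}(x_t)\le\kappa_w\sigma_t/g_t(x_t)$, so step 5 raises the total by at most $\sigma_t$. Therefore $u_N(r,w)\le B$. For a fixed pair $(r,w)$, writing $Y_t=\phi_{t,w}(x_t)r(x_t)\in[0,1]$, this reads
$$\kappa_wN\langle r,\bar\nu\rangle\ge\sum_t\log(1+\epsilon Y_t)-\log B.\tag{7}$$

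**Discounting preserves reproducible return.** The objective in step 1 has gradient $-g_t$ at $\nu_t$, so $\sigma_t=\sigma(g_t)$. Let $m$ be a witness of mass $W(r)$.

If $\sigma_t>0$, the inequality $\min\{1,1/y\}\ge1-y/4$ gives $\phi_{t,w}\ge1-wg_t/(2\sigma_t)$. If $\sigma_t=0$, Eq. (6) shows that $g_t=0$, and hence $\phi_{t,w}=1$, on the support of $m$. The function $\phi_{t,w}$ is determined by $x_1,\dots,x_{t-1}$. In both cases, Eq. (6) therefore gives
$$\mathbf E[Y_t\mid x_1,\dots,x_{t-1}]\ge\langle\phi_{t,w},m\rangle\ge W(r)-w/2.$$

**Concentration.** By convexity, $(1+\epsilon y)^{-1}\le1-\epsilon y/(1+\epsilon)$ on $[0,1]$. Iterating conditional expectations,
$$\mathbf E\prod_t(1+\epsilon Y_t)^{-1}\le\exp\Big(-\frac{\epsilon N(W(r)-w/2)}{1+\epsilon}\Big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ all $B$ pairs satisfy
$$\sum_t\log(1+\epsilon Y_t)\ge\frac{\epsilon N(W(r)-w/2)}{1+\epsilon}-\log\frac B\delta.$$
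Substituting into Eq. (7) and dividing by $\kappa_wN$ proves Eq. (5).

For $\Omega=\{w\}$ and the stated $N$, the bound is at least $w^2/(1+\epsilon)-\epsilon w^2\ge(1-2\epsilon)w^2$. For the geometric grid, use the level $w'$ with $W(r)/(1+\epsilon)<w'\le W(r)$. Then $2w'W(r)-w'^2\ge(1-\epsilon^2)W(r)^2$, and the last term of Eq. (5) is at most $\epsilon W(r)^2$. □

### A.5 PROOF OF THEOREM 4

The following lemma does not involve the constraint. Its proof adapts the sampling argument for margin bounds (Schapire et al., 1998), using an exact series in place of an approximation.

**Lemma 1.** *With probability at least $1-\delta$, for all $r\in\mathcal R$ and $\alpha\ge0$,*
$$\hat{\mathbf E}\frac r{1+g_\alpha}\ge(1-\epsilon)\,\mathbf E_{\nu_E}\frac r{1+g_\alpha}-\frac{(1+\|\alpha\|_1)\log(2M)+\log(1/\delta)}{\epsilon N}.$$

*Proof.* For $f:\mathcal X\to[0,1]$, convexity gives $\mathbf Ee^{-\epsilon f}\le1-(1-e^{-\epsilon})\mathbf Ef\le e^{-\epsilon(1-\epsilon)\mathbf Ef}$. By Markov's inequality,
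$$\hat{\mathbf E}f\ge(1-\epsilon)\mathbf Ef-\frac s{\epsilon N}\tag{8}$$
fails with probability at most $e^{-s}$. For every $k\ge0$, apply this to the $M^{k+1}$ products $f=r\prod_{i=1}^k(1-r_i)$ with $r,r_i\in\mathcal R$, taking $s=(k+1)\log(2M)+\log(1/\delta)$. The total failure probability is at most $\sum_k2^{-k-1}\delta=\delta$.

The case $\alpha=0$ is $k=0$. For $A=\|\alpha\|_1>0$, the geometric series gives
$$\frac r{1+g_\alpha}=\sum_{k\ge0}\frac{A^k}{(1+A)^{k+1}}\;r\,\Big(\sum_{r'}\frac{\alpha_{r'}}A(1-r')\Big)^k.$$
This is a convex combination of the products above, in which $k$ has mean $A$. Averaging Eq. (8) proves the lemma. □

We now prove the theorem on the event of Lemma 1, for an arbitrary constraint. The objective in Eq. (3) is linear in $\nu$ and concave in $\alpha$. It vanishes at $\alpha=0$ and is at most $\log(1+\|\alpha\|_1)-\beta\|\alpha\|_1$. Hence $\alpha$ can be restricted to a compact convex set, and a saddle point exists by the minimax theorem.

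Let $(\nu,\alpha)$ be any saddle point and put $g=g_\alpha$. Optimality of $\nu$ gives $\langle g,\nu\rangle=\sigma(g)$. Optimality of $\alpha$, in each coordinate and under scaling, gives
$$\hat{\mathbf E}\frac r{1+g}\le\tau\langle r,\nu\rangle+\beta,\qquad\tau\sigma(g)+\beta\|\alpha\|_1=\hat{\mathbf E}\frac g{1+g}\le1.$$
Thus $\sigma(g)\le1/\tau$ and $1+\|\alpha\|_1\le2/\beta$. By the choice of $N$, the error term in Lemma 1 is at most $\beta$.

For a witness of mass $w$, Eq. (6) and Jensen's inequality give
$$\mathbf E_{\nu_E}\frac r{1+g}\ge\sum_x\frac{m(x)}{1+g(x)}\ge\frac{w^2}{w+\sigma(g)}\ge\frac{\tau w^2}{1+\epsilon}.$$
Combining these bounds,
$$\langle r,\nu\rangle\ge\frac{1-\epsilon}{1+\epsilon}w^2-\frac{2\beta}\tau\ge(1-4\epsilon)w^2.\qquad\square$$

### A.6 PROOF OF THEOREM 5

The upper bounds follow from Theorem 3 with $\Omega=\{w\}$ and from Theorem 4, taking $\epsilon=(1-\rho)/4$ and $\delta=1/4$. For the lower bounds, we may assume that the learner always outputs a safe policy. It suffices to bound its success probability for a random expert.

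#### A.6.1 One constraint

Put $n=\lfloor\gamma/w\rfloor$, $A=\lceil128/\rho\rceil$ and $k=\lfloor\log(M/n)/\log A\rfloor$. For small $w_0$, we have $n\ge1/(4w)$ and $k$ is at least a constant multiple of $\log M$.

The initial state is uniform over $n$ gates. At a gate, *stopping* leads to an absorbing sink. *Entering* has cost $1$ and leads to a uniformly random one of $k$ absorbing rooms behind that gate. Each room has $A$ actions. All other costs are zero.

For a gate $i$ and a labeling $\chi\in[A]^k$, the reward $r_{i,\chi}$ equals $1$ for action $\chi_l$ in room $l$ behind gate $i$, and $0$ elsewhere. There are $nA^k\le M$ such rewards. The expert always enters and follows an independent uniform labeling $\chi^i$ behind each gate $i$.

Set $d=(1-\gamma)/n$. If $p_i$ is the probability of starting at gate $i$ and entering, safety means $\sum_ip_i\le1/n$. Copying the expert at gate $i$ and stopping elsewhere is safe, so $W(r_{i,\chi^i})=\gamma/n\ge w$ for every $i$.

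Suppose $N\le nk/(2A)$, and condition on the data and the learner's output. Let $t_i$ be the number of observed rooms behind gate $i$, so that $\sum_it_i\le N$. Fewer than $n/2$ gates have $t_i>2N/n$, and fewer than $n/2$ have $p_i>2/n^2$. Choose a gate $i$ in neither group.

The labels of unobserved rooms remain uniform. The conditional expected return for $r_{i,\chi^i}$ is therefore at most
$$p_i\Big(\frac{t_i}k+\frac1A\Big)\le\frac2{n^2}\cdot\frac2A\le\frac{64w^2}A\le\frac{\rho w^2}2.$$
By Markov's inequality, the success probability is at most $1/2$. Hence $N_{\rm each}>nk/(2A)$, which is of order $\log M/w$.

#### A.6.2 All constraints

**The instance.** Put
$$\theta=4w,\qquad L=\Big\lceil\frac8{\rho w^2}\Big\rceil,\qquad H=\Big\lfloor\frac ML\Big\rfloor,\qquad n=\Big\lfloor\frac{\log H}{4\theta^2}\Big\rfloor.$$
Since $M\ge w^{-11}$, a small enough $w_0$ ensures $\theta\le1/2$, $H\ge(4L)^4$, $wn\ge16$ and $n=\Theta(\log M/w^2)$.

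There are $n$ absorbing states, and the initial state is uniform. Actions are arrays $a\in\{0,1\}^{L\times H}$, and the $LH\le M$ rewards are $r_{j,k}(s,a)=a_{j,k}$. A deterministic expert is a table $(\pi_E(s)_{j,k})$. We call its entries with fixed $(j,k)$ a *column*, and its entries with fixed $j$ a *block*.

Under the law $\mathsf P$, all entries are independent Bernoulli$(\theta)$. A trajectory reveals one uniform state and the expert's action there. Suppose $N\le n/2$, so that the set $T$ of unsampled states has $|T|\ge n/2$.

Let $G$ be the event that the learner succeeds on every feasible constraint with an indicator cost and $d=0$. This event is determined by the expert, the sampled states and the learner's random seed. We show that $\mathsf P(G)\le3/8$.

**A planted law.** Under a second law $\mathsf Q$, draw the sampled states, the expert's actions on them, and the seed as under $\mathsf P$. Then proceed with fresh randomness as follows.

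1. For each $j\in[L]$, draw $k_j$ uniformly from $[H]$. Draw $U_j\subseteq T$ by including each state independently with probability $\theta$.
2. For each $j$ and $s\in U_j$, draw an action $z_j(s)$. Its entry $(j,k_j)$ is $1$, its entries $(i,k_i)$ for $i\ne j$ are $0$, and the rest are independent Bernoulli$(\theta)$.
3. Give cost $0$ to the all-zero action in every state and to the pairs $(s,z_j(s))$. Give cost $1$ to all other pairs, and set $d=0$.
4. Draw $j^*$ uniformly from $[L]$. On $U_{j^*}$, set $\pi_E(s)=z_{j^*}(s)$. On $T\setminus U_{j^*}$, set entry $(j^*,k_{j^*})$ of $\pi_E(s)$ to $0$ and draw the rest as independent Bernoulli$(\theta)$.

**The learner fails under $\mathsf Q$.** Let $\nu$ be its output for the constraint in step 3, and let $r^*=r_{j^*,k_{j^*}}$. Each zero-cost pair earns at most one of the rewards $r_{j,k_j}$, so $\sum_j\langle r_{j,k_j},\nu\rangle\le1$. At most $1/(\rho w^2)\le L/8$ of these returns reach $\rho w^2$. The index $j^*$ is independent of $(\nu,k_1,\dots,k_L)$, so
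$$\mathsf Q(\langle r^*,\nu\rangle\ge\rho w^2)\le1/8.$$

Playing $z_{j^*}$ on $U_{j^*}$ and the all-zero action elsewhere is safe. It agrees with the expert on $U_{j^*}$, so $W(r^*)\ge|U_{j^*}|/n$. Given $T$, the size $|U_{j^*}|$ is binomial with mean at least $2wn$. Chebyshev's inequality gives $\mathsf Q(W(r^*)<w)\le2/(wn)\le1/8$. Hence $\mathsf Q(G)\le1/4$.

**The two laws of the expert are close.** Condition on the sampled states, the seed, $j^*$ and $k_{j^*}$. Under $\mathsf Q$, block $j^*$ consists of independent Bernoulli$(\theta)$ entries, exactly as under $\mathsf P$. This block determines $U=U_{j^*}$.

Given this block, the other blocks are independent. Each is an independent Bernoulli$(\theta)$ table in which one uniformly chosen column has been set to zero on $U$. Put $p=(1-\theta)^{|U|}$, and let $Z$ count the columns of such a block that vanish on $U$. The likelihood ratio of the block with respect to $\mathsf P$ is $Z/(Hp)$. Under $\mathsf P$, $Z$ is Binomial$(H,p)$, so the total variation distance for one block is
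$$\frac12\mathbf E\Big|\frac Z{Hp}-1\Big|\le\frac1{2\sqrt{Hp}}.$$

For $\theta\le1/2$ we have $(1-\theta)^{-1/2}\le1+\theta$, so
$$\mathbf E\,p^{-1/2}=\big(1-\theta+\theta(1-\theta)^{-1/2}\big)^{|T|}\le e^{n\theta^2}\le H^{1/4}.$$
We sum over blocks and remove the conditioning. The joint laws of the expert, the sampled states and the seed then differ in total variation by at most $L/(2H^{1/4})\le1/8$.

It follows that $\mathsf P(G)\le3/8<3/4$. Hence $N_{\rm all}>n/2$, which is of order $\log M/w^2$. □

### A.7 PROOF OF PROPOSITION 1

Let $x$ and $y$ be the occupancies of pressing and moving. The button has occupancy $w$, and the hazard has occupancy $\gamma\xi(x+by)$. The safe set is therefore described by
$$x,y\ge0,\qquad x+by\le w,\qquad y+\gamma\xi(x+by)\le1-w.$$
The expert has $x=w$ and $y\le1-w$, so its cost is at most $\gamma\xi(2w-p)<2d$. The point $(w,0)$ is safe, so $W(r)=w$.

As $\xi\to0$, the safe set converges in Hausdorff distance to $\{x,y\ge0,\ x+by\le w,\ y\le1-w\}$. The function $J$ converges uniformly to the strictly convex function $J_0(x,y)=j(x,w)+j(y,1-w)$. The point $(p,1-w)$ satisfies $x+by=w$, and by the definitions of $p$ and $b$,
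$$-\nabla J_0(p,1-w)=\big(\log(1+w/p),\ \log2\big)=\log(1+w/p)\,(1,b).$$
It is thus the unique minimizer of the limiting problem, and the returns of LGAIL optima converge to $p$. Finally, $\log(1+w/p)>(1/w-1)\log2$, so $p<w/(2^{1/w-1}-1)$. □
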